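# Sharp limits of proximal bundle algorithms for locally Lipschitz optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the minimization of a locally Lipschitz function when the oracle returns the value and one arbitrary Clarke subgradient. Let $\sigma$ bound the diameter of the Clarke subdifferential almost everywhere. A randomized proximal bundle algorithm is given whose serious iterates, if the initial level set is bounded, almost surely accumulate only at points with a subgradient of norm at most $\sigma/2$. No method moving in the span of the returned subgradients can improve the factor $1/2$. For $L$-Lipschitz functions, a Goldstein $(\delta,\varepsilon)$-stationary point can be found with a dimension-free number of oracle calls if $\varepsilon>\min\{\sigma/2,L/\sqrt2\}$. Below this threshold, for a sufficiently large initial gap, every randomized algorithm needs a number of calls proportional to the dimension. On the class of all Lipschitz functions even the least-norm subgradient adds nothing to the function value in the worst case, up to two extra variables and a constant factor in $L$. Finally, among the classes stable under $C^1$ substitutions, $C^1$ summands and nonnegative $C^1$ factors, the path differentiable functions form the largest one with dimension-free bounds at every accuracy.

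**Keywords** Proximal bundle method · Nonsmooth optimization · Nonconvex optimization · Path differentiability · Oracle complexity

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is only known to be locally Lipschitz. The function is accessed through the usual oracle of bundle methods. A call at $x$ returns $f(x)$ and one Clarke subgradient $\xi(x)$, which the user cannot choose.

The convergence theory of nonconvex bundle methods has advanced by enlarging the class of objective functions. Methods with line searches were analyzed under semismoothness conditions in [17,22]. The redistributed proximal bundle method was introduced for lower-$C^2$ functions in [12], and was studied for lower-$C^1$ functions in [13] and for regular functions in [14]. Upper-$C^1$ functions are covered in [6]. Hoseini Monjezi and Nobakhtian [15] treat all locally Lipschitz functions, assuming that the convexification parameters generated by the algorithm stay bounded. Two questions remain. What can be proved for all locally Lipschitz functions without such an assumption? How far can the class be enlarged before subgradients cease to be useful? The search for favorable classes goes back at least to Rockafellar [23].

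Recent complexity results do not settle these questions. The dimension-free bounds of [8,26,29] use a directional subgradient oracle, or require the true gradient at points of differentiability. The lower bound of [18] is itself dimension-free. The dimension-dependent lower bounds in [9,16,19,25] concern deterministic algorithms, and the examples in [5] concern the subgradient method and its flow.

In this paper we answer both questions. The relevant quantity is

$$\sigma_f(x):=\lim_{r\downarrow0}\ \operatorname*{ess\,sup}_{\|y-x\|<r}\ \operatorname{diam}\partial f(y).$$

It ignores ordinary kinks, and it vanishes identically exactly for the essentially smooth functions of Borwein and Moors [2]. We prove the following.

(I) For every locally Lipschitz $f$ with a bounded initial level set, the serious iterates of a randomized proximal bundle algorithm almost surely accumulate only at points $x^*$ with $\operatorname{dist}(0,\partial f(x^*))\le\sigma_f(x^*)/2$ (Theorem 1). No method moving in the span of the returned subgradients improves the factor $1/2$, even in the plane (Theorem 3). In particular, the boundedness assumption of [15] cannot be removed.

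(II) For $L$-Lipschitz functions with $\sigma_f\le\sigma$ and a sufficiently large initial gap, the threshold accuracy for dimension-free complexity is $\min\{\sigma/2,L/\sqrt2\}$ (Theorems 2 and 5). The sufficiency of $\varepsilon>L/\sqrt2$ is due to Ding and Yuan [9]. Our lower bound holds for all randomized algorithms.

(III) An algorithm with a worst-case bound for all Lipschitz functions yields a derivative-free algorithm with the same number of calls, in dimension smaller by at most two and with explicitly adjusted parameters. This holds even if the oracle returns the least-norm subgradient (Theorem 4).

(IV) Let a class of functions be stable under $f\mapsto a+c\,(f\circ H)$, where $a,c,H$ are $C^1$ and $c\ge0$. Then it has dimension-free bounds at every accuracy if and only if all its members are path differentiable (Theorem 6). Path differentiability is a well-known sufficient condition in the analysis of subgradient methods [1,7]; the theorem shows that it is necessary in this sense.

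We use the Euclidean inner product and norm, and write $B_r(x)$ and $\bar B_r(x)$ for open and closed balls. The Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of $\nabla f(x_i)$, where $x_i\to x$ through points of differentiability [4, Theorem 2.5.1]. It is nonempty, compact and upper semicontinuous in $x$. An *oracle* is a Borel selection $\xi$ of $\partial f$. Following [10], set

$$\partial_\delta f(x):=\operatorname{conv}\bigcup_{y\in\bar B_\delta(x)}\partial f(y),$$

and call $x$ *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

A locally Lipschitz function $f$ is *path differentiable* [1,3,27] if, for every absolutely continuous $\gamma:[0,1]\to\mathbb R^n$, the interval $\langle\partial f(\gamma(t)),\gamma'(t)\rangle$ is a single point for almost every $t$. Regular, upper-$C^1$, DC, semismooth and semialgebraic locally Lipschitz functions have this property [1,3,7,24]. Applying the definition to lines parallel to the axes and using Fubini's theorem shows that it implies $\sigma_f\equiv0$.

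We need two classical results. The first is the chain rule [4, Theorem 2.3.9]: for locally Lipschitz $\Phi$ and $h=(h_1,\dots,h_m)$,

$$\partial(\Phi\circ h)(x)\subseteq\operatorname{conv}\Big\{\sum_i\alpha_i\zeta_i \;\Big|\; \alpha\in\partial\Phi(h(x)),\ \zeta_i\in\partial h_i(x)\Big\}. \tag{2}$$

The second is Whitney's theorem [28]: an absolutely continuous map on a compact interval agrees, together with its derivative, with a $C^1$ map on $\mathbb R$ outside a set of arbitrarily small measure.

Section 2 contains the algorithm and its analysis. The examples and lower bounds are in Sect. 3.

## 2 The proximal bundle algorithm

In [12,15] a subgradient is tilted by a multiple of the step, and one convexification parameter serves the whole bundle. We keep the tilt, but each cut receives its own parameter, which may have either sign.

Let $x\in\mathbb R^n$, $d\ne0$ and $\rho\in(0,1]$. Draw $t\in[0,1]$ and $u\in B_{\rho\|d\|}(0)$ uniformly and independently, put $z:=x+td+u$, and define

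$$q:=\xi(z)+\eta d,\qquad \eta:=\frac{f(x+d)-f(x)-\langle\xi(z),d\rangle}{\|d\|^2}. \tag{3}$$

This is the discrete gradient formula of Gonzalez [11] with a randomly placed subgradient. Sampling on the segment comes from [29], and the use of a small perturbation from [8,26].

Let $x^l$ be the current serious iterate at iteration $k$. The bundle consists of points $y_j$ and vectors $q_j$, $j\in\mathcal L_k$, and it always contains the pair $(x^l,\xi(x^l))$. Given $\omega>0$, the model is

$$M^k(y,x^l):=f(x^l)+\max_{j\in\mathcal L_k}\{-c_j+\langle q_j,y-x^l\rangle\},\qquad c_j:=\frac\omega2\|y_j-x^l\|^2 .$$

For a proximal parameter $\mu>0$, the trial point $y_{k+1}$ solves

$$\min_{y\in\mathbb R^n}\ M^k(y,x^l)+\frac\mu2\|y-x^l\|^2. \tag{4}$$

The dual problem is

$$w_k:=\min\Big\{\frac1{2\mu}\Big\|\sum_{j\in\mathcal L_k}\lambda_jq_j\Big\|^2+\sum_{j\in\mathcal L_k}\lambda_jc_j\;\Big|\;\lambda_j\ge0,\ \sum_{j\in\mathcal L_k}\lambda_j=1\Big\}. \tag{5}$$

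For a solution $\lambda$ of (5), put $\bar q_k:=\sum_j\lambda_jq_j$ and $\bar c_k:=\sum_j\lambda_jc_j$. Quadratic programming duality gives

$$d_{k+1}:=y_{k+1}-x^l=-\frac{\bar q_k}{\mu},\qquad v_{k+1}:=M^k(y_{k+1},x^l)-f(x^l)=-\frac{\|\bar q_k\|^2}{\mu}-\bar c_k. \tag{6}$$

Thus $-v_{k+1}\ge w_k\ge0$ and $-v_{k+1}\ge\mu\|d_{k+1}\|^2$. Since $M^k(x^l,x^l)=f(x^l)$, we have $d_{k+1}\neq0$ whenever $v_{k+1}\neq0$. The descent test is

$$f(y_{k+1})\le f(x^l)+m_Lv_{k+1}. \tag{7}$$

**Algorithm 1: The proximal bundle algorithm**

1. *Initialization.* Choose $m_L,\mu,\omega>0$ with $m_R:=m_L+\omega/(2\mu)<1$. Choose $\rho_k\in(0,1]$ with $\rho_k\to0$, and positive integers $N_k$ with $N_k/\ln(k+1)\to\infty$. Given $x^1$, set $y_1:=x^1$, $q_1:=\xi(x^1)$, $\mathcal L_1:=\{1\}$ and $k:=l:=1$.
2. *Trial point.* Solve (4). If $v_{k+1}=0$, stop.
3. *Serious step.* If (7) holds, set $x^{l+1}:=y_{k+1}$, $q_{k+1}:=\xi(y_{k+1})$ and $\mathcal L_{k+1}:=\{k+1\}$. Increase $l$ by one and go to Step 5.
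4. *Null step.* Let $q_{k+1}$ be the mean of $N_k$ independent copies of (3) with $(x,d,\rho)=(x^l,d_{k+1},\rho_k)$. Set $\mathcal L_{k+1}:=\mathcal L_k\cup\{k+1\}$.
5. *Loop.* Increase $k$ by one and return to Step 2.

**Remark 1** The algorithm uses neither $\sigma_f$ nor a Lipschitz constant. The parameter $\eta$ in (3) may be unbounded along a run. Only $\eta d$ enters the cut, and this vector is bounded automatically.

The following lemma is the source of the factor $1/2$.

**Lemma 1** *Let $T:=[x,x+d]+\bar B_{\rho\|d\|}(0)$. Suppose that $f$ is $L$-Lipschitz near $T$ and that $\operatorname{diam}\partial f\le\sigma$ almost everywhere on $T$. Then the vector (3) satisfies:*

(i) $\langle q,d\rangle=f(x+d)-f(x)$ *and* $\|q\|\le\sqrt2L$;

(ii) $\operatorname{dist}\big(\mathbb Eq,\operatorname{conv}\partial f(T)\big)\le\sigma/2+2L\rho$.

*Proof* Let $P$ be the orthogonal projection onto $\mathbb Rd$. Then

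$$q=(I-P)\xi(z)+\frac{f(x+d)-f(x)}{\|d\|^2}\,d .$$

The two terms are orthogonal and have norm at most $L$, which gives (i).

The point $z$ has a density. Hence, almost surely, $f$ is differentiable at $z$ and $\|\xi(z)-\nabla f(z)\|\le\sigma$. Define

$$\tilde q:=(I-P)\xi(z)+P\nabla f(z)=\frac{\xi(z)+\nabla f(z)}2+(I-2P)\frac{\xi(z)-\nabla f(z)}2 .$$

The first term on the right belongs to $\partial f(z)$. The second has norm at most $\sigma/2$, because $I-2P$ is a reflection. Therefore $\mathbb E\tilde q$ lies within $\sigma/2$ of the compact convex set $\operatorname{conv}\partial f(T)$.

By Fubini's theorem and the fundamental theorem of calculus,

$$\mathbb E\langle\nabla f(z),d\rangle=\mathbb E[f(x+u+d)-f(x+u)].$$

This differs from $f(x+d)-f(x)$ by at most $2L\rho\|d\|$. Thus $\|\mathbb Eq-\mathbb E\tilde q\|\le2L\rho$, and (ii) follows. □

We now treat the three possible behaviors of Algorithm 1.

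**Theorem 1** *Let $f$ be locally Lipschitz, let $\{x\mid f(x)\le f(x^1)\}$ be bounded, and let $\xi$ be any oracle. If Algorithm 1 stops, then $0\in\partial f(x^l)$. Otherwise, almost surely,*

$$\operatorname{dist}(0,\partial f(x^*))\le\tfrac12\,\sigma_f(x^*) \tag{8}$$

*holds for the last serious iterate $x^*$ if there are finitely many, and for every accumulation point $x^*$ of the serious iterates if there are infinitely many. In particular, these points are Clarke stationary when $f$ is path differentiable.*

*Proof* If $v_{k+1}=0$, then $\bar q_k=0$ and $\bar c_k=0$. Every cut from a null step has $c_j>0$, so $\xi(x^l)=\bar q_k=0$.

The cut at $x^l$ gives $w_k\le\|\xi(x^l)\|^2/(2\mu)$, and hence $\|d_{k+1}\|\le\|\xi(x^l)\|/\mu$. The serious iterates stay in the level set. Thus all trial points and all sets $T$ used in Step 4 lie in a fixed ball, near which $f$ is $L$-Lipschitz for some $L$. By Lemma 1, $\|q_j\|\le\sqrt2L$ for all $j$.

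At a null step let $e_k$ be the difference between $q_{k+1}$ and its expectation given the past. For all other $k$ put $e_k:=0$. Hoeffding's inequality in each coordinate gives

$$\mathbb P(\|e_k\|>s)\le2n\exp\big(-N_ks^2/(4nL^2)\big),\qquad s>0 .$$

These bounds are summable, so $e_k\to0$ almost surely. Fix an infinite run with this property.

We first find an infinite set $\mathcal K$ of iterations along which $w_k\to0$ and the current serious iterate tends to $x^*$. If there are infinitely many serious steps, then (7) shows that $w_k$ is summable over them. We take the iterations at which the terms of a subsequence converging to $x^*$ are replaced.

Otherwise all late steps are null. At such a step, Lemma 1(i) and the failure of (7) give

$$\langle q_{k+1},d_{k+1}\rangle-c_{k+1}>m_Lv_{k+1}-\frac\omega2\|d_{k+1}\|^2\ge m_Rv_{k+1}.$$

In (5), give the new cut the weight $\theta\in(0,1]$ and multiply the old weights by $1-\theta$. Using (6), we obtain

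$$\begin{aligned}w_{k+1}&\le w_k+\theta\Big(\frac1\mu\langle q_{k+1}-\bar q_k,\bar q_k\rangle+c_{k+1}-\bar c_k\Big)+\frac{\theta^2}{2\mu}\|q_{k+1}-\bar q_k\|^2\\&\le w_k-\theta(1-m_R)w_k+\frac{4\theta^2L^2}\mu .\end{aligned}$$

Hence $\limsup w_k\le4\theta L^2/(\mu(1-m_R))$ for every $\theta\in(0,1]$. So $w_k\to0$, and $\mathcal K$ may consist of all late iterations.

Now fix $s>0$. Choose $r>0$ such that, on $B_r(x^*)$, we have $\partial f\subseteq\partial f(x^*)+\bar B_s(0)$ everywhere and $\operatorname{diam}\partial f\le\sigma_f(x^*)+s$ almost everywhere. Choose $k_0$ such that $\|e_k\|\le s$ and $2L\rho_k\le s$ for $k\ge k_0$. Finally, choose $r'\in(0,r/3)$ smaller than $\|d_{k+1}\|$ for every $k<k_0$.

Let $k\in\mathcal K$ be so large that $\|x^l-x^*\|<r/3$. A cut with $\|y_j-x^l\|\le r'$ is either the cut at $x^l$, or was created at an iteration not earlier than $k_0$ with $T\subseteq B_r(x^*)$. In both cases, using Lemma 1(ii) for the second,

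$$\operatorname{dist}(q_j,\partial f(x^*))\le\tfrac12\sigma_f(x^*)+4s .$$

The remaining cuts have total weight at most $2\bar c_k/(\omega r'^2)$ and lie within $3L$ of $\partial f(x^*)$. By convexity of the distance function,

$$\operatorname{dist}(\bar q_k,\partial f(x^*))\le\tfrac12\sigma_f(x^*)+4s+\frac{6L\bar c_k}{\omega r'^2}.$$

Along $\mathcal K$ we have $\bar q_k\to0$ and $\bar c_k\to0$. Since $s$ is arbitrary, (8) follows. □

For a prescribed accuracy, one sample per cut and one aggregate vector are enough. The outer structure of the following variant is that of [8,29].

**Algorithm 2: The aggregate version**

1. *Initialization.* Choose $x$, numbers $\delta,\tau>0$ and $\rho\in(0,1]$, and a positive integer $K$. Set $s_0:=0$ and $k:=0$.
2. *Trial point.* If $s_k=0$, set $q_{k+1}:=\xi(x)$ and go to Step 4. Otherwise set $d:=-\delta s_k/(2\|s_k\|)$.
3. *Descent test.* If $f(x+d)\le f(x)-\delta\tau/8$, replace $x$ by $x+d$, reset $s_0:=0$ and $k:=0$, and return to Step 2. Otherwise generate $q_{k+1}$ by (3).
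4. *Aggregation.* Set $s_{k+1}:=s_k+q_{k+1}$ and increase $k$ by one. If $k=K$, return $x$. Otherwise go to Step 2.

**Theorem 2** *Let $f$ be $L$-Lipschitz with $\operatorname{diam}\partial f\le\sigma$ almost everywhere, and let $f(x)-\inf f\le\Delta$ at the starting point. Let $\varepsilon>\sigma/2$ and $\nu\in(0,1/3]$, and put*

$$\tau:=\varepsilon-\frac\sigma2,\quad \rho:=\min\Big\{1,\frac\tau{8L}\Big\},\quad S:=1+\frac{8\Delta}{\delta\tau},\quad K:=\Big\lceil\frac{64L^2}{\tau^2}\ln\frac S\nu\Big\rceil .$$

*For every oracle, Algorithm 2 makes at most $2KS$ calls, and with probability at least $1-\nu$ it returns a $(\delta,\varepsilon)$-stationary point.*

*Proof* There are at most $S$ serious iterates, and each accounts for at most $2K$ calls. Condition on the run up to one of them, say $x$, and suppose that $x$ is not $(\delta,\varepsilon)$-stationary. Then some unit vector $b$ satisfies $\langle\zeta,b\rangle>\varepsilon$ for all $\zeta\in\partial_\delta f(x)$. The sets $T$ of Lemma 1 lie in $\bar B_\delta(x)$, so each cut generated at $x$ satisfies

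$$\mathbb E[\langle q_{k+1},b\rangle\mid\text{past}]\ge\varepsilon-\frac\sigma2-2L\rho\ge\frac{3\tau}4 .$$

Lemma 1(i) and the failure of the descent test give $\langle q_{k+1},s_k\rangle\le\tau\|s_k\|/4$, which also holds if $s_k=0$. Hence

$$\|s_{k+1}\|^2\le(\|s_k\|+\tau/4)^2+2L^2 ,$$

and induction yields $\|s_k\|\le k\tau/4+L\sqrt{2k}$. Since $K\ge32L^2/\tau^2$, stopping at $x$ forces $\langle s_K,b\rangle\le K\tau/2$.

In that case the sum of the centered variables $\langle q_k,b\rangle-\mathbb E[\langle q_k,b\rangle\mid\text{past}]$ is at most $-K\tau/4$. Extend these variables by zero after a serious step. Each ranges, conditionally, in an interval of length $2\sqrt2L$. By the Azuma–Hoeffding inequality, the probability of stopping at $x$ is at most $\exp(-K\tau^2/(64L^2))\le\nu/S$. A union bound completes the proof. □

For $\sigma=0$ this recovers the order of the bounds in [8,29].

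## 3 Worst-case examples

In this section an algorithm may be randomized. It chooses its query points and its output by arbitrary Borel rules, and it receives exact answers. It is a *span method* if its serious iterates and its output differ from the starting point by linear combinations of the subgradients returned so far. Its queries are unrestricted. By induction, Algorithms 1 and 2 and the algorithm of [15] are span methods.

Let $\mathcal F$ be a class of locally Lipschitz functions on Euclidean spaces, and let $L,\Delta,\delta,\varepsilon>0$. We denote by

$$Q_1(\mathcal F;n,L,\Delta,\delta,\varepsilon)$$

the least $N$ for which some algorithm, started at the origin and making at most $N$ calls, returns a $(\delta,\varepsilon)$-stationary point with probability at least $2/3$. This is required for every $L$-Lipschitz $f\in\mathcal F$ on $\mathbb R^n$ with $f(0)-\inf f\le\Delta$, and for every oracle. We write $Q_{\min}$ if the oracle returns the least-norm subgradient, and $Q_0$ if only values are returned. Clearly $Q_{\min}\le Q_1\le Q_0$. The class of all locally Lipschitz functions is denoted by $\mathrm{Lip}$.

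Integrals of indicator functions are a classical source of large subdifferentials [2,5,23]. Given $\kappa>0$, choose a dense open set $U\subset\mathbb R$ of measure at most $\kappa$, and put

$$\psi_0(t):=\int_0^t\mathbf 1_U(s)\,ds .$$

The oscillation of $\psi_0$ is at most $\kappa$, and $1\in\partial\psi_0(t)\subseteq[0,1]$ for all $t$. For locally Lipschitz $f_1,f_2$, the chain rule (2) shows that

$$F:=f_1+\psi_0(f_2-f_1)\quad\text{satisfies}\quad|F-f_1|\le\kappa,\quad\partial F\subseteq\operatorname{conv}(\partial f_1\cup\partial f_2). \tag{9}$$

Moreover, $F-f_2$ is locally constant on the open set where $f_2-f_1\in U$. So $F$ has nearly the values of $f_1$, while on this set it has the subgradients of $f_2$.

**Theorem 3** *For every $\beta\in(0,1)$ there is a Lipschitz function $F:\mathbb R^2\to\mathbb R$ with bounded level sets such that $\xi\equiv(0,1)$ is an oracle for $F$ and*

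$$\operatorname{dist}(0,\partial F(x,z))\ge\frac{1-\beta}{\sqrt2}\ge\frac{1-\beta}{1+\beta}\cdot\frac{\sigma_F(x,z)}2\qquad\text{whenever }x\ne0. \tag{10}$$

*With this oracle, every span method started at a point with $x\neq0$ satisfies (10) at all its serious iterates and their accumulation points.*

*Proof* Use (9) with $f_1:=|x|+\beta|z|$ and $f_2:=z$. The level sets are bounded because $F\ge f_1-\kappa$. The function $f_2-f_1$ is strictly increasing in $z$, so the set where it belongs to $U$ is dense. There $\nabla F=(0,1)$, and hence $(0,1)\in\partial F$ everywhere.

For $x\ne0$, every element of $\partial f_1\cup\partial f_2$ has inner product at least $1-\beta$ with $(\operatorname{sign}x,1)$. This gives the first inequality. Off the axes, $\partial F$ lies in a segment of length at most $\sqrt2(1+\beta)$, which gives the second. Finally, a span method never changes the first coordinate of its serious iterate. □

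Thus the factor $1/2$ in (8) is optimal among span methods, and no rule for the convexification parameter makes the algorithm of [15] reach stationary points of all locally Lipschitz functions.

To deal with general algorithms, we hide an arbitrary function behind a constant subgradient. Define the increasing function $\varphi_L(r):=Lr/\sqrt{L^2+r^2}$, $r\ge0$. Minimizing over $s$ shows that

$$\|((1-s)\zeta,sL)\|\ge\varphi_L(\|\zeta\|)\qquad\text{for all }s\in\mathbb R,\ \zeta\in\mathbb R^n. \tag{11}$$

**Lemma 2** *Let $g:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz, and let $\psi:\mathbb R\to\mathbb R$ be $(1+\kappa)$-Lipschitz with $\kappa\ge0$. Put*

$$F(x,z):=g(x)+\psi(Lz-g(x)),\qquad (x,z)\in\mathbb R^n\times\mathbb R, \tag{12}$$

*and write $t:=Lz-g(x)$. Then:*

(i) $\partial F(x,z)\subseteq\operatorname{conv}\{((1-s)\zeta,sL)\mid s\in\partial\psi(t),\ \zeta\in\partial g(x)\}$;

(ii) *if $1\in\partial\psi(t)$, then $(0,L)\in\partial F(x,z)$;*

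(iii) *if $(x,z)$ is $(\delta,\varphi_L(\varepsilon))$-stationary for $F$, then*

$$\varphi_L\big(\operatorname{dist}(0,\partial_\delta g(x))\big)\le\varphi_L(\varepsilon)+2\kappa L .$$

*Proof* We have $F=Lz-h(Lz-g(x))$ with $h(t):=t-\psi(t)$, so (i) follows from (2).

For (ii), take points of differentiability $x_i\to x$ with $\nabla g(x_i)\to\zeta$. Let $s$ be either endpoint of $\partial\psi(t)$, and take $t_i\to t$ with $\psi'(t_i)\to s$. Put $z_i:=(t_i+g(x_i))/L$. Then $(x_i,z_i)\to(x,z)$ and $\nabla F(x_i,z_i)\to((1-s)\zeta,sL)$. The same $\zeta$ serves both endpoints. By convexity, this vector belongs to $\partial F(x,z)$ for every $s\in\partial\psi(t)$, and in particular for $s=1$.

For (iii), part (i) provides a convex combination

$$p=\sum_i\lambda_i((1-s_i)\zeta_i,s_iL),\qquad \|p\|\le\varphi_L(\varepsilon)<L,$$

with $\zeta_i\in\partial_\delta g(x)$ and $s_i\le1+\kappa$. In particular $\bar s:=\sum_i\lambda_is_i<1$. The vector

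$$\bar\zeta:=\sum_i\frac{\lambda_i(1+\kappa-s_i)}{1+\kappa-\bar s}\,\zeta_i$$

belongs to $\partial_\delta g(x)$, and

$$p-((1-\bar s)\bar\zeta,\bar sL)=\kappa\Big(\bar\zeta-\sum_i\lambda_i\zeta_i,\ 0\Big).$$

The right side has norm at most $2\kappa L$. Now apply (11). □

**Theorem 4** *For all $n\ge1$, all $L,\delta,\varepsilon>0$ and all $\Delta'>\Delta>0$:*

(i) $Q_1(\mathrm{Lip};n+1,L,\Delta',\delta,\varphi_L(\varepsilon))\ge Q_0(\mathrm{Lip};n,L,\Delta,\delta,\varepsilon)$;

(ii) $Q_{\min}(\mathrm{Lip};n+2,7L,\Delta',\delta,\varphi_L(\varepsilon))\ge Q_0(\mathrm{Lip};n,L,\Delta,\delta,\varepsilon)$.

Note that $\varphi_L(\varepsilon)/\varepsilon\to1$ as $\varepsilon/L\to0$.

*Proof* Let $g$ be an instance of the problem on the right.

(i) Use (12) with $\psi=\psi_0$, where $U$ has measure at most $\Delta'-\Delta$. By Lemma 2 with $\kappa=0$ and by $\partial\psi_0\subseteq[0,1]$, the function $F$ is $L$-Lipschitz and $\xi\equiv(0,L)$ is an oracle for it. Also $F(0)-\inf F\le\Delta'$. Each call to this oracle can be simulated with one value of $g$. By Lemma 2(iii), the $x$-component of a correct output for $F$ is a correct output for $g$.

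(ii) By scaling, assume $L=1$. We add a function of one variable whose minimizer cannot be hit exactly; nested constructions of this kind are standard, see [20]. Put $I_0:=[0,\kappa]$, and let $I_{k+1}$ be the second or the fourth closed fifth of $I_k$, chosen by independent fair coins. The intervals shrink to a point $w^*$ whose distribution has no atoms.

Define $V$ to be $\frac34|I_k|$ at both endpoints of $I_k$, affine between consecutive endpoints, and zero at $w^*$. Extend it with slope $-1$ to the left of $I_0$ and slope $1$ to the right. All slopes are $-1$ or $-3$ to the left of $w^*$, and $1$ or $3$ to its right. Outside $I_k$, the function $V$ depends only on $I_1,\dots,I_k$.

Use (9) with

$$f_1(x,z,w):=g(x)+2V(w),\qquad f_2(x,z,w):=z+V(w).$$

Then $F$ is $\sqrt{37}$-Lipschitz, and $F(0)-\inf F\le\Delta+3\kappa\le\Delta'$ for small $\kappa$.

Let $w\ne w^*$, let $b$ be the element of $\partial V(w)$ of least modulus, and put $p:=(0,1,b)$. There are points $w_i\to w$ near which $V$ has slope $b$, and numbers $z_i\to z$ such that $f_2-f_1\in U$ at $(x,z_i,w_i)$. At these points $\nabla F=p$, so $p\in\partial F(x,z,w)$. For every $b'\in\partial V(w)$ we have $bb'\ge b^2\ge1$. Hence both $2bb'$ and $1+bb'$ are at least $\|p\|^2$. By (9), $\langle p',p\rangle\ge\|p\|^2$ for all $p'\in\partial F(x,z,w)$. Thus $p$ is the least-norm subgradient, and a call with $w\ne w^*$ can be simulated with one value of $g$.

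Fix $g$ and the random seed of the algorithm. For each finite sequence $I_1,\dots,I_k$, the first query with $w\in I_k$, if there is one, is determined by that sequence. The $w$-coordinates of these queries form a countable set $W$. If the run queries $w^*$, then all queries before the first such query lie outside $I_k$ for large $k$, and so $w^*\in W$. This has probability zero. The simulation, with $V$ drawn by the simulator, is therefore almost surely exact.

Finally, by (9), the projection of $\partial_\delta F(x,z,w)$ onto the first $n+1$ coordinates lies in the convex hull of $\partial_\delta g(x)\times\{0\}$ and $(0,1)$. By (11), a correct output for $F$ gives a correct output for $g$. □

The next lemma is a version of the standard fact that a function value may reveal only one linear measurement.

**Lemma 3** *If $0<\varepsilon<L$ and $\Delta\ge2L\delta/\sqrt{1-\varepsilon^2/L^2}$, then $Q_0(C^1;n,L,\Delta,\delta,\varepsilon)\ge n/2-1$.*

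*Proof* Put $r:=\delta/\sqrt{1-\varepsilon^2/L^2}$ and $a:=r-\delta>0$. Let $h(t):=t$ for $t\ge a$, and $h(t):=(t^2+a^2)/(2a)$ for $0\le t\le a$. For a uniformly distributed unit vector $\theta$, set

$$g(x):=L\,h(\|x-2r\theta\|).$$

This function is $C^1$ and $L$-Lipschitz, and $g(0)-\inf g\le\Delta$. If $D:=\|x-2r\theta\|>r$, then every gradient on $\bar B_\delta(x)$ has component at least $L\sqrt{1-\delta^2/D^2}>\varepsilon$ in the direction of $x-2r\theta$. So a correct output lies within $r$ of $2r\theta$.

Consider an algorithm with $N<n$ calls and fix its seed. The value $g(x)$ is determined by $x$ and $\langle x,\theta\rangle$. By the Gram–Schmidt process, the queries and the output lie in the span of orthonormal vectors $u_1,\dots,u_{N+1}$, where $u_i$ is determined by $\langle\theta,u_j\rangle$, $j<i$. Given these numbers, the remaining component of $\theta$ is uniform on a sphere in $\{u_1,\dots,u_{i-1}\}^\perp$. Induction gives $\mathbb E\langle\theta,u_i\rangle^2=1/n$.

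Success requires $\sum_i\langle\theta,u_i\rangle^2\ge3/4$. By Markov's inequality its probability is at most $4(N+1)/(3n)$. Averaging over the seed, we get $N+1\ge n/2$. □

Let $\mathcal D_\sigma$ be the class of locally Lipschitz functions with $\operatorname{diam}\partial f\le\sigma$ almost everywhere.

**Theorem 5** *Put $\varepsilon_*:=\min\{\sigma/2,\,L/\sqrt2\}$.*

(i) *If $\varepsilon>\varepsilon_*$, then $\sup_nQ_1(\mathcal D_\sigma;n,L,\Delta,\delta,\varepsilon)<\infty$ for all $\Delta,\delta>0$.*

(ii) *If $0<\varepsilon<\varepsilon_*$ and $\Delta\ge3\varepsilon_*\delta/\sqrt{1-\varepsilon^2/\varepsilon_*^2}$, then*

$$Q_1(\mathcal D_\sigma;n,L,\Delta,\delta,\varepsilon)\ge\frac{n-3}2 .$$

*Proof* For $\varepsilon>\sigma/2$, apply Theorem 2. For $L/\sqrt2<\varepsilon<L$, Ding and Yuan [9, Proposition 5.3] show that $2+\Delta L/(\delta(2\varepsilon^2-L^2))$ calls suffice for every $L$-Lipschitz function with initial gap at most $\Delta$ and every subgradient selection. For $\varepsilon\ge L$ every point is a correct output. This proves (i).

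For (ii), let $n\ge2$, put $L_0:=\sqrt2\varepsilon_*\le L$, and define $\varepsilon_0$ by $\varphi_{L_0}(\varepsilon_0)=\varepsilon$. Then

$$\frac{\varepsilon_0^2}{L_0^2}=\frac{\varepsilon^2}{L_0^2-\varepsilon^2}\le\frac{\varepsilon^2}{\varepsilon_*^2}<1,\qquad \Delta_0:=\frac{2L_0\delta}{\sqrt{1-\varepsilon_0^2/L_0^2}}<\Delta .$$

Apply the construction of Theorem 4(i) to an $L_0$-Lipschitz $C^1$ function $g$ on $\mathbb R^{n-1}$. By Lemma 2(i), $\partial F(x,z)$ lies in the segment joining $(\nabla g(x),0)$ to $(0,L_0)$. Its length is at most $\sqrt2L_0\le\sigma$, so $F\in\mathcal D_\sigma$. Therefore

$$Q_1(\mathcal D_\sigma;n,L,\Delta,\delta,\varepsilon)\ge Q_0(C^1;n-1,L_0,\Delta_0,\delta,\varepsilon_0),$$

and Lemma 3 completes the proof. □

The order $n$ in (ii) is exact, since $O(n)$ function values suffice when the other parameters are fixed [21]. We make no claim for $\varepsilon=\varepsilon_*$.

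The preceding examples were built from the special function $\psi_0$. We now show that any failure of path differentiability can take its place. Call a class $\mathcal F$ of locally Lipschitz functions *stable* if

$$a+c\,(f\circ H)\in\mathcal F \tag{13}$$

whenever $f\in\mathcal F$ is defined on $\mathbb R^m$, the maps $a,c:\mathbb R^n\to\mathbb R$ and $H:\mathbb R^n\to\mathbb R^m$ are $C^1$, and $c\ge0$. The lower-$C^1$, upper-$C^1$, regular and semismooth functions form stable classes. So do the path differentiable functions, because (2) places the subdifferential of (13) inside $\nabla a+(f\circ H)\nabla c+c\,DH^{\top}\partial f(H)$.

A large subdifferential need not survive restriction to a curve. The first step is to bend the curve so that it does.

**Lemma 4** *If a locally Lipschitz function $f:\mathbb R^m\to\mathbb R$ is not path differentiable, then there is a $C^1$ curve $\gamma:\mathbb R\to\mathbb R^m$ such that $\partial(f\circ\gamma)$ is a nondegenerate interval on a set of positive measure.*

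*Proof* By the definition and Whitney's theorem, there are a $C^1$ curve $\gamma_0:\mathbb R\to\mathbb R^m$ and rationals $\alpha<\beta$ such that

$$E:=\{t\in[0,1]\mid\min\langle\partial f(\gamma_0(t)),\gamma_0'(t)\rangle<\alpha,\ \ \max\langle\partial f(\gamma_0(t)),\gamma_0'(t)\rangle>\beta\}$$

has measure $|E|>0$.

Enumerate the open intervals with rational endpoints as $J_1,J_2,\dots$. At stage $i$, let $O_i$ be $J_i$ minus the finitely many closed intervals selected earlier. If $O_i\cap E$ has fewer than two points, skip the stage. Otherwise select distinct $t_i^-,t_i^+\in O_i\cap E$ and disjoint closed intervals $I_i^\pm\subset O_i$ centered at them, of positive length at most $2^{-i-2}|E|$. Let $\chi_i^\pm$ be smooth functions supported in $I_i^\pm$ and equal to one near $t_i^\pm$.

Since $\partial f$ is the convex hull of limits of gradients, there are arbitrarily short vectors $u_i^\pm$ such that $f$ is differentiable at $\gamma_0(t_i^\pm)+u_i^\pm$ and

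$$\langle\nabla f(\gamma_0(t_i^-)+u_i^-),\gamma_0'(t_i^-)\rangle<\alpha,\qquad\langle\nabla f(\gamma_0(t_i^+)+u_i^+),\gamma_0'(t_i^+)\rangle>\beta .$$

Choose them so that $\chi_i^\pm u_i^\pm$ has $C^1$ norm at most $2^{-i}$. Then

$$\gamma:=\gamma_0+\sum_i(\chi_i^-u_i^-+\chi_i^+u_i^+)$$

is $C^1$. The selected intervals are pairwise disjoint, so $h:=f\circ\gamma$ satisfies $h'(t_i^-)<\alpha$ and $h'(t_i^+)>\beta$.

Let $t$ be a nonisolated point of $E$ outside all selected intervals. Such points form a set of measure at least $|E|/2$. Whenever $t\in J_i$, the set $O_i$ is a neighborhood of $t$, so stage $i$ was not skipped. Thus every neighborhood of $t$ contains some pair $t_i^\pm$, and $[\alpha,\beta]\subseteq\partial h(t)$. □

**Lemma 5** *Let $\mathcal F$ be a stable class with a member that is not path differentiable. For every $\kappa\in(0,1)$, the class contains a periodic $(1+\kappa)$-Lipschitz function $\psi:\mathbb R\to\mathbb R$ with $|\psi|\le\kappa$ such that the closed set*

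$$Z:=\{t\mid\psi(t)=0,\ 1\in\partial\psi(t)\}$$

*occupies at least the fraction $1-\kappa$ of each period.*

*Proof* Take $f\circ\gamma$ from Lemma 4 and subtract a $C^1$ function given by Whitney's theorem. We obtain $h\in\mathcal F$ and a set $E$ of positive measure on which $h=h'=0$ and $\partial h$ is nondegenerate. By Lusin's theorem we may assume that both endpoints of $\partial h$ are continuous relative to $E$.

Translate so that $0\in E$ is a density point of $E$. After reflecting the variable if necessary and multiplying by a positive constant, we have

$$\max\partial h(0)=\max\{|s|\mid s\in\partial h(0)\}=1+\kappa/3 .$$

For small $r>0$, upper semicontinuity shows that $h$ is $(1+\kappa/2)$-Lipschitz on $[-r,r]$. Also, for $t\in E\cap[-r,r]$, the interval $\partial h(t)$ contains $0$ and a number greater than $1$, so it contains $1$. Finally, $\max_{[-r,r]}|h|=o(r)$, since $h(0)=h'(0)=0$.

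Fix smooth $2$-periodic functions $\chi:\mathbb R\to[0,1]$ and $\Theta:\mathbb R\to[-1,1]$ with the following properties on $[-1,1]$: $\chi(t)=1$ for $|t|\le1-\kappa/2$, $\chi(t)=0$ for $|t|\ge1-\kappa/4$, and $\Theta(t)=t$ for $|t|\le1-\kappa/4$. Define

$$\psi(t):=\chi(t/r)\,h\big(r\,\Theta(t/r)\big).$$

This function belongs to $\mathcal F$, has period $2r$, and equals $\chi(t/r)h(t)$ on $[-r,r]$. As $r\to0$, we have $\max|\psi|=o(r)$, and almost everywhere

$$|\psi'|\le1+\frac\kappa2+\frac{\max|\chi'|}{r}\max_{[-r,r]}|h|=1+\frac\kappa2+o(1).$$

The set $Z$ contains all $t\in E$ with $|t|<(1-\kappa/2)r$. Their proportion in $[-r,r]$ tends to $1-\kappa/2$. Any sufficiently small $r$ therefore works. □

**Theorem 6** *Let $\mathcal F$ be a stable class.*

(i) *If all its members are path differentiable, then Theorems 1 and 2 apply to them with $\sigma=0$. In particular, a span method attains a dimension-free bound for all $L,\Delta,\delta,\varepsilon>0$.*

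(ii) *If some member is not path differentiable, then for all $n\ge1$, all $L,\delta,\varepsilon>0$ and all $\Delta'>\Delta>0$,*

$$Q_1(\mathcal F;n+1,3L,\Delta',\delta,\varphi_L(\varepsilon))\ge Q_0(C^1;n,L,\Delta,\delta,\varepsilon). \tag{14}$$

*If, in addition, $h\circ g\in\mathcal F$ for all $g\in\mathcal F$ and all univariate $h\in\mathcal F$, then (14) holds with $\mathcal F$ in place of $C^1$.*

(iii) *In case (ii), $Q_1(\mathcal F;n,3,4,1,1/\sqrt5)\ge(n-3)/2$. For these parameters, no span method has a finite worst-case bound on $\mathcal F$ in dimension two.*

*Proof* Part (i) holds because path differentiability implies $\sigma_f\equiv0$.

For (ii), let $\mathcal A$ be an algorithm with $N$ calls for the problem on the left of (14). We define a derivative-free algorithm for a function $g$ on $\mathbb R^n$ as follows. Run $\mathcal A$, answer each query $(x,z)$ with the value $g(x)$ and the vector $(0,L)$, and return the $x$-component $\hat x$ of its output. Call this the simulated run.

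Fix an instance $g$ of the problem on the right. Let $0<\kappa\le\min\{1/2,(\Delta'-\Delta)/2\}$, and take $\psi$ and $Z$ from Lemma 5. For $u\in\mathbb R$ put

$$F_u(x,z):=g(x)+\psi(u+Lz-g(x)).$$

If $g\in C^1$, then $F_u\in\mathcal F$ by stability. Under the additional assumption this also holds for $g\in\mathcal F$, because $F_u=Lz+h(g(x)-Lz)$ with $h(t):=t+\psi(u-t)$.

By Lemma 2(i), $F_u$ is Lipschitz with constant at most $L\sqrt{(2+\kappa)^2+(1+\kappa)^2}\le3L$. Its initial gap is at most $\Delta+2\kappa\le\Delta'$. Where $u+Lz-g(x)\in Z$, we have $F_u(x,z)=g(x)$ and, by Lemma 2(ii), $(0,L)\in\partial F_u(x,z)$. Let the oracle return $(0,L)$ at these points and the least-norm subgradient elsewhere.

The queries $(x_i,z_i)$ of the simulated run do not depend on $u$. If $u$ is uniform on a period, each number $u+Lz_i-g(x_i)$ lies outside $Z$ with probability at most $\kappa$. By Fubini's theorem there is a fixed $u$ for which all these numbers lie in $Z$ with probability at least $1-N\kappa$. On this event, induction over the calls shows that the simulated run coincides with the true run of $\mathcal A$ on $F_u$ with the same seed. Lemma 2(iii) now gives

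$$\mathbb P\Big(\varphi_L\big(\operatorname{dist}(0,\partial_\delta g(\hat x))\big)\le\varphi_L(\varepsilon)+2\kappa L\Big)\ge\frac23-N\kappa .$$

The distribution of $\hat x$ does not depend on $\kappa$. Letting $\kappa\downarrow0$, we find that $\hat x$ is $(\delta,\varepsilon)$-stationary for $g$ with probability at least $2/3$. This proves (ii).

For (iii), apply (14) and Lemma 3 with $L=\delta=1$, $\varepsilon=1/2$, $\Delta=3$ and $\Delta'=4$, noting that $\varphi_1(1/2)=1/\sqrt5$.

Finally, suppose that $\mathcal A$ is a span method in the plane with $N$ calls. Choose a $1$-Lipschitz $C^1$ function $g:\mathbb R\to\mathbb R$ with $g(0)-\inf g\le3$ and $g'=1$ on $[-1,1]$. On the event above, the true output of $\mathcal A$ on $F_u$ has $x=0$. For $\kappa\le1/10$ we have $\varphi_1(1)=1/\sqrt2>1/\sqrt5+2\kappa$, so Lemma 2(iii) shows that this output is incorrect. The probability of success is then at most $N\kappa$, which is less than $2/3$ for small $\kappa$. □

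**Remark 2** For a single locally Lipschitz function $f$, the functions (13) already form a stable class. Hence $f$ is path differentiable if and only if this class has dimension-free bounds at every accuracy. Theorem 6 concerns uniform bounds, and it does not exclude asymptotic convergence on each member of a larger class. For span methods on the whole class $\mathrm{Lip}$, that is excluded by Theorem 3. Our lower bounds are consistent with [8,26], because the subgradients returned in our examples need not equal the gradient at points of differentiability.
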